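# Causal Inference for Survival Outcomes under Unknown Selection with Many Weak Invalid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Biobank participants are volunteers who survived until recruitment, and their event times are seen only during follow-up. We show that heteroscedasticity can recover the causal effect in a structural accelerated failure time model from such a sample alone. No valid instrument, external data, or parametric model for selection or censoring is used. The probability of being observed may be any product of unknown functions of (i) the exposure and event time, (ii) the unmeasured confounders, and (iii) single genotypes. We assume that loci are independent in the population and that the confounders are independent of the genotypes and the exposure noise.

We first prove point identification when three specified loci have generic additive location effects and a positivity or analyticity condition holds. We then treat a growing number of additive loci, with weakly heteroscedastic normal exposure noise and an unknown analytic error density. Here we construct an asymptotically normal estimator that converges at the usual many-weak-instrument rate and uses only uncensored events in a fixed window. It requires the genetic effects on the exposure mean, on the exposure variance, and directly on the outcome to be non-collinear. Thus it needs invalid instruments, and we show that identification can fail when all instruments are valid.

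## 1 Introduction

### 1.1 Motivation

Mendelian randomization (MR) treats genetic variants as instrumental variables. Bu, Su, Zhao and Liu (2025) extended heteroscedasticity-based MR, which allows every variant to be invalid, to right-censored outcomes. Among UK Biobank participants older than 65, they estimated that a higher body mass index delays dementia. They cautioned that selection bias could affect this finding.

This concern cannot be settled by their diagnostics. We show that selection on the exposure and the event time can move the solution of the heteroscedasticity moment conditions to almost any value while every over-identifying restriction stays exactly true. The question is therefore whether a selected sample contains enough information to undo its own selection when no instrument is known to be valid.

### 1.2 Related work

Identification through heteroscedasticity goes back to Rigobon (2003) and Lewbel (2012), and was brought to MR by Tchetgen Tchetgen et al. (2021). Ye et al. (2024), Bu et al. (2025) and Wang et al. (2025) developed inference with nuisance functions under the many weak moment asymptotics of Newey and Windmeijer (2009). Bu et al. (2026) treated censored outcomes using interactions between instruments. These methods assume that the structural model holds in the population actually sampled.

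Selection bias in genetic studies is reviewed by Barry et al. (2026). Existing corrections use a known prevalence or allele frequency (Bowden and Vansteelandt, 2011), a representative reference sample (Schoeler et al., 2023), an instrument for selection (Gkatzionis et al., 2024), or a valid instrument in an additive hazards model (Vansteelandt et al., 2018).

We borrow two ideas. The first is that the law of covariates given an outcome is unchanged by selection on that outcome (Tang et al., 2003; d'Haultfœuille, 2010). The second is that selection makes independent loci dependent (Bulmer, 1971), so population independence carries information about selection. Chatterjee and Carroll (2005) exploited such independence in logistic case-control studies, and Evans and Didelez (2015) did so in discrete models. Zhang et al. (2016) studied additive noise models under outcome-dependent selection without hidden confounding. To our knowledge, no earlier result allows unknown selection, unmeasured confounding and exclusively invalid instruments together.

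### 1.3 Our contributions

Throughout, loci are independent and selection has the product form described in the abstract.

1. **Identification under unknown selection.** Suppose three specified loci have generic additive location effects, and a positivity or analyticity condition holds. Then selection on the exposure and event time is identified up to a log-linear factor. That factor preserves the structural model and its causal effect, so heteroscedasticity identifies the effect (Theorem 1). No parametric error law is assumed.

2. **Inference with many weak invalid instruments.** Consider polynomially many additive loci, with weakly heteroscedastic normal exposure noise, an analytic error density and non-collinear genetic effects. We construct an asymptotically normal estimator whose rate cannot be improved in general (Theorem 2). No locus needs to be homoscedastic. Neither the selection function nor the censoring distribution is estimated.

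3. **Limits of identification.** The effect can be unidentified if all instruments are valid, or if the exposure and a confounder interact in the selection probability (Proposition 1).

### 1.4 Organization

Section 2 describes the model and Section 3 treats identification. Section 4 defines the estimator, Section 5 gives its asymptotic properties, and Section 6 discusses limitations. The Supplementary Material contains the proofs.

## 2 Problem Setup

Let $A$ be the exposure, $T$ the log event time, and $Z\in\{0,1,2\}^m$ the genotypes. We consider the structural accelerated failure time (AFT) model
$$
A=V+U,\qquad T=\beta_0A+\alpha(Z)+W,\qquad (V,Z)\perp(U,W). \tag{1}
$$
The unobserved $U$ and $W$ may be arbitrarily dependent, which produces confounding. The unobserved $V$ is the part of the exposure whose law depends on genotype, and $\alpha$ is the pleiotropic effect. This is a version of the model of Bu et al. (2025), with independence in place of conditional mean restrictions and without covariates. We write $Y=(A,T)^\top$ and $b=(1,\beta_0)^\top$.

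Let $S=1$ if a person is recruited and the event time is observed. The data are independent draws of $(Y,Z)$ given $S=1$.

**Assumption 1 (Multiplicative selection).** For unknown bounded functions $s,s_0\ge0$ and $s_1,\dots,s_m>0$,
$$
\Pr(S=1\mid Z,V,U,W)=s(A,T)\,s_0(U,W)\prod_{j=1}^m s_j(Z_j),\qquad \Pr(S=1)>0 .
$$

For example, suppose that participation, entry time and censoring time are jointly independent of $(Z,V,U,W)$ given $(A,T)$. Then Assumption 1 holds, however these three depend on $(A,T)$. This covers left truncation, outcome-dependent sampling and an end of follow-up.

**Assumption 2 (Independent loci).** In the population, $Z_1,\dots,Z_m$ are independent, and each takes all three values with positive probability.

The genotype frequencies are unknown. Reweighting the population by $s_0\prod_js_j$ preserves (1), $\beta_0$, Assumption 2 and the law of $V$ given $Z$. Let $P$ be this reweighted law, with expectation $\mathbb E$. All further assumptions refer to $P$. The law of the data is $dQ\propto s(Y)\,dP$, and we call $(\beta_0,P,s)$ a *structure*.

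We use $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For an $m\times2$ matrix $B$, let $B_j\in\mathbb R^2$ be row $j$, and let $B_I$ be the submatrix with rows in $I$.

## 3 Identification under the Structural AFT Model

We first record what selection can do.

**Proposition 1.** Let $V$ given $Z$ be normal with nonconstant variance, and let $(U,W)$ be nonsingular normal. Each statement below holds for all but at most one real $\tilde\beta$.

(i) For some positive selection function $s(A,T)$, the variance $\mathrm{Var}_Q(A\mid Z)$ is nonconstant and $\mathrm{Cov}_Q(A,T-\tilde\beta A\mid Z)$ is constant.

(ii) If $\alpha\equiv0$, then for some positive $s(A,T)$ the law $Q$ also arises from a normal structure with effect $\tilde\beta$, valid instruments and the same genotype law.

(iii) Let $W$ be standard normal and independent of $U$. Some selection probability depending jointly on $(A,W)$ produces the same data law as a normal structure with effect $\tilde\beta$, the same $\alpha$ and law of $(V,Z)$, and selection on $A$ alone.

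In case (i), all the heteroscedasticity moment conditions hold at $\tilde\beta$, so an over-identification test has nothing to detect.

Our approach rests on one observation. Suppose an allele at locus $j$ only shifts $Y$ by $B_j$. Then the law of the other genotypes given $(Y,Z_j)=(y+B_j,1)$ equals their law given $(Y,Z_j)=(y,0)$. Selection on $Y$ changes neither law. The following identity turns this into a comparison between two structures.

**Lemma 1.** For arbitrary functions $L,\tilde L,\omega,c_j$ and $m\times 2$ matrices $B,\tilde B$, let
$$
D(y,z)=\tilde L(y-\tilde B^\top z)-L(y-B^\top z)+\omega(y)+\sum_jc_j(z_j).
$$
Partition the loci into $I$ and $J$. For genotypes $z,z'$, put $u=y-B^\top z$ and
$$
d=\tilde B_I^\top(z'_I-z_I),\qquad \delta=(\tilde B_I-B_I)^\top(z'_I-z_I),\qquad e=B_J^\top(z'_J-z_J).
$$
Then
$$
\begin{aligned}
&D(y+d,z'_I,z'_J)-D(y+d,z'_I,z_J)-D(y,z_I,z'_J)+D(y,z_I,z_J)\\
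&\qquad=-\{L(u+\delta-e)-L(u+\delta)-L(u-e)+L(u)\}.
\end{aligned}\tag{2}
$$

This follows by substitution, since the terms in $\tilde L$, $\omega$ and $c_j$ cancel.

**Assumption 3 (Identification assumptions).** Write $Z_*=(Z_4,\dots,Z_m)$.

(i) $V=\sum_{j\le3}\gamma_jZ_j+V_*$ and $\alpha(Z)=\sum_{j\le3}\alpha_jZ_j+\alpha_*(Z_*)$, where $(V_*,Z_*)\perp(Z_1,Z_2,Z_3)$.

(ii) The vectors $B_j=(\gamma_j,\beta_0\gamma_j+\alpha_j)^\top$, $j\le3$, generate a dense subgroup of $\mathbb R^2$.

(iii) $\mathrm{Var}(V\mid Z)$ is finite and nonconstant.

(iv) The densities of $Y$ given $Z$ are positive. Either (a) they are continuous and $s>0$ everywhere, or (b) they are real analytic.

By Kronecker's theorem, (ii) holds for Lebesgue-almost every triple. It fails if the three loci are valid instruments, because their effects are then parallel to $b$.

**Theorem 1.** Suppose two structures satisfy (1) and Assumptions 1–3, with the same alternative in (iv), and give the same law $Q$. Then their causal effects are equal. Their selection functions $s$ agree almost everywhere up to a factor $\exp(\theta_0+\theta^\top y)$.

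Under (iv)(b), selection may exclude everyone outside an arbitrarily small window of exposures and ages.

## 4 Estimation via Reverse Regression

We now let $m$ grow and drop Assumption 3. We take
$$
V=\gamma^\top(Z-\mathbb EZ)+\{\sigma_0^2+v(Z)\}^{1/2}\epsilon,\qquad \alpha(Z)=\alpha^\top(Z-\mathbb EZ), \tag{3}
$$
where $\sigma_0>0$ is fixed and $\epsilon\sim N(0,1)$ is independent of $Z$. Let $B=(\gamma,\ \beta_0\gamma+\alpha)$. Let $f$ be the density of $(U+\sigma_0\epsilon)b+(0,W)^\top$, and put $L=\log f$.

We keep only events with $Y$ in a fixed closed square $\mathcal Y$ with center $y_0$. From now on $n$ is their number and $Q$ is their law. Split them into five nearly equal subsamples $\mathcal I_0,\dots,\mathcal I_4$, and let $\bar z$ be the mean genotype in $\mathcal I_0$.

Put $M=B^\top(Z-\bar z)$, and translate $f$ and $L$ by $B^\top(\bar z-\mathbb EZ)$ to match this centering. Thus $Y-M$ has density $f$ when $v=0$. For the constant $\tau$ in Assumption 4 below, set
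$$
h=1/\lceil n^{\tau/50}\rceil,\qquad k=2+\lceil50/\tau\rceil,\qquad \mathcal X=[-1,1]^2 .
$$

### 4.1 Nuisance function estimation

*(i) Regressing genotype on phenotype.* On $\mathcal I_1$, maximize the conditional likelihood of the working model
$$
\tilde q(z\mid y)\propto\exp\big[\tilde L\{y-\tilde B^\top(z-\bar z)\}\big]\prod_j\tilde p_j(z_j), \tag{4}
$$
which ignores heteroscedasticity and does not involve $s$. The maximum is over the following finite sieve.

- $\tilde B$ has entries in $n^{-2}\mathbb Z$, with $\max_j\|\tilde B_j\|\le2n^{-\tau}$ and $\|\tilde B\|_F^2\le\log n$.
- Each $\tilde p_j(z_j)$ lies in $n^{-2}\mathbb Z\cap(0,1]$.
- $\tilde L$ lies in a smallest $n^{-1}$-net, in supremum norm, chosen within the class of $C^k$ functions supported on $[-\log n,\log n]^2$ whose derivatives of orders $0,\dots,k$ are bounded by $\exp(\sqrt{\log n})$.

Call the resulting estimates $\hat B$ and $\hat L$, and put $\hat M=\hat B^\top(Z-\bar z)$. Subtract an affine function from $\hat L$ so that its value and gradient vanish at $y_0$.

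*(ii) Constructing a pseudo-exposure and a pseudo-outcome.* With $F=\exp\hat L$, define
$$
\hat\kappa=F^{-1}\big(F,\ \partial_aF,\ \partial_tF,\ \tfrac12\partial_a^2F,\ \partial_a\partial_tF,\ \tfrac12\partial_t^2F\big)^\top. \tag{5}
$$
For $x\in\mathcal X$, let $w_i(x)=1(\hat M_i\in\mathcal X)\exp\{\hat L(Y_i-x)-\hat L(Y_i-\hat M_i)\}$ and
$$
\hat\Gamma(x)=\frac{\sum_{i\in\mathcal I_2}w_i(x)\,\hat\kappa(Y_i-x)\hat\kappa(Y_i-x)^\top}{\sum_{i\in\mathcal I_2}w_i(x)} .
$$
For a person with $\hat M\in\mathcal X$, let $A^*$ and $T^*$ be the fourth and fifth coordinates of $\hat\Gamma(\hat M)^{-1}\hat\kappa(Y-\hat M)$.

### 4.2 Instrumental variable estimation

Divide $\mathcal X$ into square cells of side $h$. Let $\mathcal G$ consist of the functions that are polynomials of degree at most $k$ on each cell.

For $l=3,4$, keep the $N_l$ members of $\mathcal I_l$ with $\hat M\in\mathcal X$. Stack their values of $(Z-\bar z)^\top$, $A^*$ and $T^*$ as $\mathbf Z_l,\mathbf A_l,\mathbf T_l$. Let $\Pi_l$ be the least squares projection onto $\{g(\hat M):g\in\mathcal G\}$. In the manner of Angrist and Krueger (1995), we learn an instrument on one subsample and apply it on the other:
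$$
\hat\pi_l=N_l^{-1}\mathbf Z_l^\top(I-\Pi_l)\mathbf A_l,\qquad \mathbf H=(I-\Pi_4)\mathbf Z_4\hat\pi_3,
$$
$$
\hat\beta=\frac{\mathbf H^\top\mathbf T_4}{\mathbf H^\top\mathbf A_4},\qquad
\widehat{\mathrm{se}}^{\,2}=\frac{\sum_iH_i^2(T_i^*-\hat\beta A_i^*)^2}{(\mathbf H^\top\mathbf A_4)^2}. \tag{6}
$$
Under the assumptions below, these quantities are well defined with probability tending to one.

## 5 Asymptotic Properties

### 5.1 Consistency and asymptotic normality

The structure may change with $n$. The constants $c,\tau>0$ do not.

**Assumption 4 (Many weak invalid instruments).**

(i) Model (3) holds, $|\beta_0|\le1/c$, and $P(Z_j=g)\ge c$ for all $j$ and $g\in\{0,1,2\}$.

(ii) The eigenvalues of $B^\top B$ lie in $[c,1/c]$, and $\max_j\|B_j\|\le n^{-\tau}$.

(iii) $\sup_z|v(z)|\to0$, and $\|v-\pi^\top(Z-\mathbb EZ)\|_{L^4(P)}=o(\|\pi\|)$ for some $\pi\in\mathbb R^m$.

(iv) The strength $\mu_n^2=n\|\pi\|^2$ satisfies $cm\le\mu_n^2\le n^{1/2-\tau}$. The distance from $\pi$ to the column space of $B$ is at least $c\|\pi\|$.

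Part (ii) requires pleiotropy that is not proportional to $\gamma$, and it implies $m\ge cn^{2\tau}$. One admissible regime is $m\asymp n^{0.3}$, $\|B_j\|\asymp m^{-1/2}$ and $\mu_n^2\asymp m$.

**Assumption 5 (Error density and window).**

(i) $(U,W)$ has a density bounded by $1/c$. Before translation, $f$ does not depend on $n$. It is positive and real analytic, and it vanishes at infinity. The function $L$ and each of its derivatives grow at most polynomially.

(ii) $\inf_{\mathcal Y}s\ge c\sup_{\mathcal Y}s>0$.

Normal errors satisfy (i), as do bounded confounders plus independent normal errors. The function $s$ need not be smooth and may vanish outside $\mathcal Y$.

Let $r_n=n^{-1/4-\tau/3}$. The first step recovers the population effect sizes, and it recovers $L$ up to an affine function.

**Proposition 2.** Under (1) and Assumptions 1, 2, 4 and 5,
$$
\|\hat B-B\|_F+\sup_{u\in\mathcal Y-\mathcal X}\|\nabla^2\hat L(u)-\nabla^2L(u)\|=o_p(r_n).
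$$

The second step reduces the problem to a linear instrumental variable model.

**Proposition 3.** Under the same assumptions, the following holds conditionally on $\mathcal I_0,\mathcal I_1,\mathcal I_2$, on an event of probability tending to one. There are $g_A,g_T\in\mathcal G$ such that, on $\{\hat M\in\mathcal X\}$,
$$
\begin{aligned}
\mathbb E_Q(A^*\mid Z)&=v(Z)+g_A(\hat M)+\rho_A,\\
\mathbb E_Q(T^*\mid Z)&=\beta_0v(Z)+g_T(\hat M)+\rho_T,
\end{aligned}\tag{7}
$$
where $\rho_A,\rho_T$ have $L^2(Q)$ norms $o(n^{-1/2})$. On that set, $A^*$ and $T^*$ are uniformly bounded, their conditional means tend to zero uniformly, and $\mathrm{Var}_Q(T^*-\beta_0A^*\mid Z)$ is bounded away from zero.

**Theorem 2.** Under (1) and Assumptions 1, 2, 4 and 5,
$$
\hat\beta-\beta_0=O_p(\mu_n^{-1}),\qquad \widehat{\mathrm{se}}=O_p(\mu_n^{-1}),\qquad
\frac{\hat\beta-\beta_0}{\widehat{\mathrm{se}}}\xrightarrow{d}N(0,1).
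$$
If $\beta_0$ is fixed and $(U,W)$ has a fixed nonsingular normal law, the rate cannot be improved. That is, a second sequence of structures satisfies the assumptions, possibly with a smaller $c$, and no estimator has error $o_p(\mu_n^{-1})$ under both sequences.

### 5.2 Comparison with existing theory

The rate $\mu_n^{-1}$ is the usual rate under many weak moments, so unknown selection costs nothing in rate.

Bu et al. (2025) estimate the censoring distribution, which enters their moment function non-orthogonally and contributes a term to their variance formula. Our pseudo-variables are also sensitive to first-order nuisance errors. However, the leading effect of those errors is a smooth function of the two-dimensional score $\hat M$. The projection onto $\mathcal G$ removes it, so (6) needs no correction term.

The two sets of assumptions are not nested. Bu et al. allow covariates, nonadditive genetic effects and censoring that depends freely on genotype. We allow selected samples, left truncation and limited follow-up.

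## 6 Discussion

Our results combine two sources of information. Dependence induced between loci reveals selection up to a log-linear factor. Heteroscedasticity then reveals the causal effect, and is unaffected by that factor.

There are several limitations. Assortative mating and population stratification also make loci dependent, and the method could mistake this for selection. Additivity must hold on the scales used for $A$ and $T$. Theorem 2 does not cover strong heteroscedasticity. The sieve and the sample splitting were chosen for the proof, and we make no claim about computational cost, efficiency or finite-sample performance. We have not reanalyzed the dementia finding.

# Supplementary Material

## S1 Proof of Proposition 1

(i) Let $\Sigma$ be the covariance of $(U,\beta_0U+W)$, and put $e=\Sigma^{-1}b$. Given $Z=z$, the covariance of $Y$ is $\Sigma+\mathrm{Var}(V\mid z)bb^\top$. Its inverse is $\Sigma^{-1}-t_zee^\top$, where $t_z$ is strictly increasing in $\mathrm{Var}(V\mid z)$.

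Let $\tilde b=(1,\tilde\beta)^\top$. Since $e^\top b>0$, we have $e^\top\tilde b\ne0$ for all but at most one $\tilde\beta$. In that case some positive definite $K$ has $K\tilde b$ parallel to $e$. Scale $K$ so that $K\succeq\Sigma^{-1}$, and take
$$
s(y)=\exp\{-y^\top(K-\Sigma^{-1})y/2\}.
$$
The conditional covariance under $Q$ is $(K-t_zee^\top)^{-1}=K^{-1}+\tilde t_z\tilde b\tilde b^\top$, with $\tilde t_z$ strictly increasing in $t_z$. Both claims follow.

(ii) Put $\lambda=\mathrm{Cov}(U,W)/\mathrm{Var}(W)$ and $\nu=1+\lambda(\beta_0-\tilde\beta)$, and suppose $\nu\neq0$. The variable
$$
R=A-\lambda W=\nu A-\lambda(T-\tilde\beta A)
$$
satisfies $(R,Z)\perp W$. So $(Y,Z)$ has density $p(r,z)g(t-\beta_0a)$, where $p$ and $g$ are the densities of $(R,Z)$ and $W$. The structure with effect $\tilde\beta$ and variables $(V/\nu,U/\nu,W)$ has density $|\nu|\,p(r,z)g(t-\tilde\beta a)$. Select the first with $s\propto g(t-\tilde\beta a)$ and the second with $\tilde s\propto g(t-\beta_0a)$.

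(iii) Put $d=\tilde\beta-\beta_0$, and select with probability $\exp\{-(W-2dA)^2/2\}$. We have
$$
w^2/2+(w-2da)^2/2=(w-da)^2+d^2a^2,\qquad w-da=t-\tilde\beta a-\alpha(z).
$$
The selected law therefore arises from effect $\tilde\beta$, outcome error $N(0,1/2)$ and selection $\exp(-d^2A^2)$. ∎

## S2 Proof of Theorem 1

Mark the second structure with tildes. Let $p(y,z)$ and $\tilde p(y,z)$ be the two densities before selection by $s$ and $\tilde s$. Since $sp\propto\tilde s\tilde p$, the ratio $\tilde p/p$ is free of $z$ for almost every $y$ with $s(y)>0$. These $y$ form a set of positive measure. Under either alternative in Assumption 3(iv), it follows that $\tilde p(y,z)=e^{\omega(y)}p(y,z)$ for all $y$, with $\omega$ continuous.

Let $f=e^L$ be the density of $Y-\sum_{j\le3}B_jZ_j$, and define $\tilde L$ likewise. Summing over $z_*$ gives
$$
\tilde L\Big(y-\sum_{j\le3}\tilde B_jz_j\Big)=L\Big(y-\sum_{j\le3}B_jz_j\Big)+\omega(y)+\sum_{j\le3}c_j(z_j). \tag{S1}
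$$

*Step 1: the effect sizes agree.* Fix $j\le3$ and put $\delta=\tilde B_j-B_j$. The other two vectors $B_l$ are linearly independent, since otherwise the three could not generate a dense group. Let $\Lambda$ be the lattice they generate. By (S1) and Lemma 1, the ratio $f(u+\delta)/f(u)$ is $\Lambda$-periodic.

The sum $\Phi(u)=\sum_{\lambda\in\Lambda}f(u+\lambda)$ is finite almost everywhere. Periodicity of the ratio gives $\Phi(u+\delta)/\Phi(u)=f(u+\delta)/f(u)$. Hence $f/\Phi$ is invariant under translation by $\delta$.

The integral of $f/\Phi$ over $\mathbb R^2$ equals the area of a fundamental domain of $\Lambda$, which is positive and finite. A nonnegative function invariant under a nonzero translation has integral $0$ or $\infty$. Thus $\delta=0$.

*Step 2: $\omega$ is affine.* Now (S1) shows that $\omega(u+B_j)-\omega(u)$ is constant in $u$. So, for each $t$, the continuous function $\omega(\cdot+t)-\omega(\cdot)$ is invariant under a dense group, and is constant. By Cauchy's functional equation, $\omega(y)=\theta_0+\theta^\top y$. This proves the claim about $s$.

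*Step 3: the causal effects agree.* We have
$$
\theta^\top Y=\{(\theta^\top b)V+\theta_2\alpha(Z)\}+\{(\theta^\top b)U+\theta_2W\}.
$$
Reweighting $P$ by $e^{\omega(Y)}$ therefore preserves $(V,Z)\perp(U,W)$. Hence $\tilde p$ has two representations of the form (1), one with effect $\beta_0$ and one with effect $\tilde\beta$.

Let $\varphi_z$ be the characteristic function of $Y$ given $Z=z$ under $\tilde p$. By the first representation, $|\varphi_z(u)/\varphi_{z'}(u)|=1$ for small $u$ with $u^\top b=0$. By the second, this ratio equals $|\chi_z(u^\top\tilde b)/\chi_{z'}(u^\top\tilde b)|$, where $\chi_z$ is the conditional characteristic function of $\tilde V$.

If $\tilde\beta\neq\beta_0$, then $|\chi_z|=|\chi_{z'}|$ near zero for all $z,z'$. This makes $\mathrm{Var}(\tilde V\mid Z)$ constant, contrary to Assumption 3(iii). ∎

## S3 Preliminaries for the Asymptotic Results

The constants $C,c'>0$ may change between lines. We use three standard results.

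- **Berry–Esseen bound** (Bentkus, 2005). Suppose independent centered $X_j\in\mathbb R^2$ have a sum with identity covariance. On every convex set, its law differs from the standard normal law by at most $C\sum_j\mathbb E\|X_j\|^3$.
- **Entropy bound** (van der Vaart and Wellner, 1996, Theorem 2.7.1). On a square of side $\ell\ge1$, the $C^k$ ball of radius $K$ has $\varepsilon$-entropy at most $C\ell^2(K/\varepsilon)^{2/k}$ in supremum norm.
- **Markov's polynomial inequality.** On a cube of side $\ell$, each first partial derivative of a polynomial of degree at most $k$ is bounded by $2k^2/\ell$ times its supremum norm.

Rescale $s$ so that $c\le s\le1$ on $\mathcal Y$, and set it to zero elsewhere. Let $f_v$ be the version of $f$ with $\sigma_0^2$ replaced by $\sigma_0^2+v$. It is a bounded density convolved with a normal law along $b$. Differentiating the normal kernel gives, for small $v$ and almost everywhere,
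$$
f_v\le C,\qquad f_v=f+\tfrac v2\,\partial_b^2f+O(v^2),\qquad \partial_b=\partial_a+\beta_0\partial_t . \tag{S2}
$$

Since $B^\top(Z-\mathbb EZ)$ is tight and $f$ is positive, $\mathbb Es(Y)\ge c'$. Hence the law of $Z$ under $Q$ has a bounded density relative to its law under $P$. It follows that $\|\mathbb E_QZ-\mathbb EZ\|\le C$. As $m/n\to0$, also $\|\bar z-\mathbb EZ\|\le C$ with probability tending to one.

We condition on such a $\bar z$. The translation of $f$ is then bounded, and all constants below are uniform in it. Independence of the loci gives, under both $P$ and $Q$,
$$
\|t^\top(Z-\bar z)\|_{L^4}\le C\|t\|\qquad(t\in\mathbb R^m). \tag{S3}
$$

Let $Q_0$ be the data law when $v=0$. Before selection, the Kullback–Leibler divergence between the two laws is at most that between the normal noises, which averages to $O(\mathbb Ev^2)$. By the chain rule, conditioning on selection multiplies this bound by at most $1/\mathbb Es(Y)$. Thus
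$$
\mathrm{KL}(Q\,\|\,Q_0)\le C\mu_n^2/n. \tag{S4}
$$

Let $L^\circ$ be $L$ minus its tangent plane at $y_0$, and put $\theta=\nabla L(y_0)$. Define $\kappa$ by (5) with $F=\exp L^\circ$. Since $f\propto Fe^{\theta^\top u}$, the coordinates of $\nabla f/f$ lie in the span of $\kappa_1,\kappa_2,\kappa_3$, and
$$
\frac{\partial_b^2f}{2f}-(\kappa_4+\beta_0\kappa_5+\beta_0^2\kappa_6)\in\mathrm{span}(\kappa_1,\kappa_2,\kappa_3). \tag{S5}
$$
All the coefficients are bounded.

**Lemma 2.** (i) $\nabla^2L$ is nonsingular at some point $u_0$. (ii) The six coordinates of $\kappa$ are linearly independent on every nonempty open set.

*Proof.* (i) Since $L\to-\infty$ at infinity, $L(u)-t^\top u$ has an interior maximum on a fixed large ball for every small $t$. The image of $\nabla L$ thus contains an open set, and Sard's theorem applies.

(ii) A linear dependence gives a nonzero polynomial $p$ with $p(\nabla)f=0$ on an open set. By analyticity this holds on $\mathbb R^2$. Taking Fourier transforms, $p(iu)\hat f(u)=0$. As $\hat f\ne0$ near the origin, $p=0$, a contradiction. ∎

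## S4 Proof of Proposition 2

In this section $\hat L$ denotes the sieve estimate before its affine normalization.

*Step 1: a Hellinger bound.* We use the standard likelihood argument for finite models (cf. Barron and Cover, 1991). The entropy bound and $m\ge cn^{2\tau}$ show that the sieve has log-cardinality $O(m\log n)$.

Let $q$ and $q_0$ be the conditional laws of $Z$ given $Y$ under $Q$ and $Q_0$. Construct a sieve element $q_*$ by rounding $B$ and the genotype probabilities, and approximating $\chi(u/\log n)L(u)$ within $n^{-1}$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, supported on $[-1,1]^2$ and equal to one on $[-\frac12,\frac12]^2$.

On $\{\|M\|\le(\log n)/4\}$, the unnormalized log probabilities of $q_*$ and $q_0$ differ by $O(n^{-1})$. The complement has probability at most $Ce^{-c'\log^2n}$, by Hoeffding's inequality. The approximating function is bounded above, and the normalizer $\mathbb Ef(y-M)$ is bounded below on $\mathcal Y$. So, with probability tending to one, $\log(q_0/q_*)\le C/n$ at every sample point.

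The sum $\sum_i\log(q/q_0)$ has mean $O(\mu_n^2)$ by (S4), and its negative part has mean at most one. The maximizer $\hat q$ therefore satisfies $\sum_i\log(q/\hat q)\le O_p(\mu_n^2)$.

Let $n_1=|\mathcal I_1|$. If a sieve element has $\mathbb E_Q\sum_z(\sqrt{\tilde q}-\sqrt q)^2>t$, then $\mathbb E_Q\sqrt{\tilde q/q}\le1-t/2$. Hence
$$
\Pr\Big\{\prod_i(\tilde q/q)\ge e^{-n_1t/2}\Big\}\le e^{-n_1t/4}.
$$
Let $\hat Q$ combine the $Y$-marginal of $Q$ with $\hat q$. A union bound, (S4) and the triangle inequality show that the Hellinger distance $\rho$ between $\hat Q$ and $Q_0$ satisfies
$$
\rho^2=O_p(\mu_n^2\log n/n)=O_p(n^{-1/2-\tau}\log n).
$$

The function $D=\log(d\hat Q/dQ_0)$ has the form in Lemma 1, with $(\tilde B,\tilde L)=(\hat B,\hat L)$ and centered genotypes. Also $(e^{D/2}-1)^2\ge c'(D^2\wedge1)$. Thus, for each fixed $R$,
$$
\mathbb E\int_{\mathcal Y}\{D(y,Z)^2\wedge1\}\,1(\|M\|\le R)\,dy\le C_R\,\rho^2. \tag{S6}
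$$
Here and below, the estimates are held fixed inside expectations.

*Step 2: the effect sizes.* Let $\lambda>0$ be the smallest singular value of $\nabla^2L(u_0)$. Fix a small $r>0$, and then a constant $c_1>0$ much smaller than $r^2$. Partition the loci into $O(\log n)$ blocks $I$ with
$$
\|B_I\|_F^2+\|\hat B_I\|_F^2\le c_1.
$$
This is possible because all rows tend to zero uniformly.

Fix a block $I$ with complement $J$. Put $M_I=B_I^\top(Z_I-\mathbb EZ_I)$ and $M_J=M-M_I$. Let $Z,Z'$ be independent under $P$, and define $d,\delta,e$ as in Lemma 1. The event
$$
\mathcal E=\{\|M_I(Z)\|,\ \|M_I(Z')\|,\ \|d\|,\ \|\delta\|\le r\}
$$
depends only on block $I$, and $P(\mathcal E^c)\le Cc_1/r^2$.

We have $\mathbb E\|\delta\|^2\ge c'\|\hat B_I-B_I\|_F^2$ and $\mathbb E\|\delta\|^4\le C\|\hat B_I-B_I\|_F^4$. The Cauchy–Schwarz inequality gives
$$
\mathbb E(\|\delta\|^21_{\mathcal E})\ge c'\|\hat B_I-B_I\|_F^2. \tag{S7}
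$$

Condition on $(Z_I,Z_I')$ with $\mathcal E$ occurring and $\delta\neq0$. Let $\nu$ be the unit vector along $\nabla^2L(u_0)\delta$. Require $M_J(Z)$ and $M_J(Z')$ to lie in the discs of radius $r/8$ centered at $y_0-u_0-r\nu/2$ and $y_0-u_0+r\nu/2$, respectively. The vector $M_J$ has bounded mean, and its covariance eigenvalues are bounded above and away from zero. By the Berry–Esseen bound, the requirement has probability at least $c'$.

If also $\|y-y_0\|\le r$, then $\|e-r\nu\|\le r/4$, and all arguments of $L$ in (2) are within $7r$ of $u_0$. The right side of (2) equals
$$
\delta^\top\Big\{\int_0^1\!\!\int_0^1\nabla^2L(u+t_1\delta-t_2e)\,dt_1dt_2\Big\}e
\ \ge\ \|\delta\|\big(\tfrac34\lambda r-Cr^2\big)\ \ge\ \tfrac12\lambda r\|\delta\|.
$$

On these events, each of the four points on the left of (2) has its phenotype in $\mathcal Y$ and a bounded value of $M$. Each of the four genotypes has unconditional law $P$. By translation invariance of $dy$, (S6) bounds the truncated square of each term.

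Squaring, truncating at one and integrating gives $\mathbb E(\|\delta\|^21_{\mathcal E})\le C\rho^2$. Summing (S7) over the blocks yields
$$
\|\hat B-B\|_F\le C\rho_1,\qquad \rho_1=\rho\sqrt{\log n}=O_p(n^{-1/4-\tau/2}\log n).
$$

Consequently $\xi=\hat M-M$ has $L^4$ norm at most $C\rho_1$, and $\sup_z\|\xi\|\le C\sqrt m\,\rho_1=o_p(1)$. The Berry–Esseen error for $\hat M$ is $O(n^{-\tau})=o(h^2)$. So, uniformly over squares $\square\subset\mathcal X$ whose side is a fixed multiple of $h$,
$$
P(\hat M\in\square)\asymp h^2. \tag{S8}
$$

*Step 3: the log density.* Put $\Delta=\hat L-L$, and on $\mathcal Y^2\times\mathcal X^2\subset\mathbb R^8$ define
$$
g(y,y',x,x')=\Delta(y-x)-\Delta(y'-x)-\Delta(y-x')+\Delta(y'-x').
$$
At $x=\hat M(Z)$ and $x'=\hat M(Z')$, this equals
$$
D(y,Z)-D(y',Z)-D(y,Z')+D(y',Z')+O(\|\xi(Z)\|+\|\xi(Z')\|).
$$
By (S6), the integral of $g^2\wedge1$ is at most $C\rho_1^2$, with Lebesgue measure for $y,y'$ and the law of $\hat M$ for $x,x'$. By (S8), every cube of side $h$ has mass at least $c'h^8$. Each such cube therefore contains a point where $|g|\le C\rho_1h^{-4}$.

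Take any cube of side $Nh$ in the domain, with $N$ a large fixed integer. Let $p$ be a Taylor polynomial of $g$ there, of degree $k-1$. The remainder is at most $h^kn^{o(1)}$, and its second derivatives are at most $h^{k-2}n^{o(1)}$.

By Markov's polynomial inequality, $p$ varies by at most $\frac12\sup|p|$ on each subcube of side $h$. Hence $\sup|p|\le C\rho_1h^{-4}+h^kn^{o(1)}$. Applying the same inequality twice gives
$$
\sup\|\nabla^2g\|\le C\rho_1h^{-6}+h^{k-2}n^{o(1)}=o_p(r_n),
$$
since $h^{-6}=O(n^{0.12\tau})$ and $h^{k-2}\le n^{-1}$. Finally, $\nabla_y\nabla_x^\top g=-\nabla^2\Delta(y-x)$. ∎

## S5 Proof of Proposition 3

By Proposition 2, we may assume that $\hat L-L^\circ$ is $O(r_n)$ in $C^2(\mathcal Y-\mathcal X)$. We may also assume that $\xi$ and $v$ are $O(r_n)$ in $L^4$ and tend to zero uniformly.

For $x\in\mathcal X$, define
$$
p_x(y)=\frac{s(y)f(y-x)}{\int s(y')f(y'-x)\,dy'},\qquad
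\Gamma(x)=\int(\kappa\kappa^\top)(y-x)\,p_x(y)\,dy .
$$
We have $p_x\ge c'$ on $\mathcal Y$. Lemma 2(ii) and compactness then give $\Gamma(x)\succeq c'I$.

Let $x=\hat M(z)\in\mathcal X$. The density of $Y$ given $Z=z$ under $Q$ is proportional to $s(y)f_v(y-x+\xi)$. By (S2), (S5) and Taylor expansion in $\xi$, it equals
$$
p_x(y)\{1+t(z)^\top\kappa(y-x)+O(\|\xi\|^2+v^2)\}, \tag{S9}
$$
where $\|t\|\le C(\|\xi\|+|v|)$, $t_4=v$ and $t_5=\beta_0v$. The first-order change in the normalizing constant is absorbed in $t_1$.

*Step 1: the matrix $\hat\Gamma$.* A fraction of $\mathcal I_2$ bounded away from zero has $\hat M\in\mathcal X$, with probability tending to one. So replacing $\hat L$ by $L^\circ$ changes $\hat\Gamma$ by $O(r_n)$. After this replacement, the weight is
$$
1(\hat M\in\mathcal X)\,e^{\theta^\top(x-\hat M)}\frac{f(Y-x)}{f(Y-\hat M)}.
$$

By (S9), for bounded $g$ the weighted mean of $g(Y)$ is $a(x)\int gp_x+O(r_n)$. Here $a(x)\ge c'$ does not depend on $g$, so it cancels in the ratio defining $\hat\Gamma$. The summands are bounded and Lipschitz in $x$. Hoeffding's inequality on a grid bounds the sampling error uniformly by $O_p(\sqrt{\log n/n})$. Thus $\sup_x\|\hat\Gamma-\Gamma\|\le Cr_n$ with probability tending to one.

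*Step 2: the conditional moments.* Put $\psi=\Gamma(x)^{-1}\kappa(y-x)$, and let $\hat\psi$ be its estimate. Both are bounded, and $\|\hat\psi-\psi\|\le Cr_n$. Since $\int\psi\kappa^\top p_x=I$, (S9) gives
$$
\mathbb E_Q(\hat\psi\mid Z)=R(\hat M)+t(Z)+O(r_n\|t\|+\|\xi\|^2+v^2),\qquad R(x)=\int\hat\psi\,p_x .
$$
The last term in this expansion has $L^2$ norm $O(r_n^2)=o(n^{-1/2})$.

The derivatives of $R$ up to order $k-2$ are at most $n^{o(1)}$. This follows from the sieve bounds, the boundedness of $\hat L$ on $\mathcal Y-\mathcal X$, and the lower bound on $\hat\Gamma$. No derivative of $s$ is involved. Taylor expansion on each cell therefore approximates the coordinates of $R$ by elements of $\mathcal G$, with error $h^{k-2}n^{o(1)}=o(n^{-1/2})$. The fourth and fifth coordinates give (7).

Since $\kappa_1=1$, we have $\int\psi p_x=(1,0,\dots,0)^\top$. So the conditional means of $A^*$ and $T^*$ tend to zero uniformly. Also $\int\psi\psi^\top p_x=\Gamma^{-1}\succeq c'I$, which gives the variance bound. ∎

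## S6 Proof of Theorem 2

Condition on the first three subsamples and on the events above. Let $\mathbb E_*$ denote expectation under $Q$ given $\hat M\in\mathcal X$. On that set, the corresponding law of $Z$ has a density relative to $P$ that is bounded above and away from zero. With probability tending to one, $N_3,N_4\asymp n$, and we condition on these counts.

*Step 1: the projection leaves enough variation.* Let $X_j=Z_j-\mathbb EZ_j$ and $\sigma_j^2=\mathrm{Var}(Z_j)$. Write
$$
\pi/\|\pi\|=\hat Bt+\eta,\qquad \sum_j\sigma_j^2\eta_j\hat B_j=0,\qquad \zeta=\sum_j\eta_jX_j .
$$
Assumption 4 and Proposition 2 give $c'\le\|\eta\|\le C$. For smooth $G$, put $|G|_2=\sup\|\nabla G\|+\sup\|\nabla^2G\|$. We claim that
$$
|\mathbb E\,\zeta G(\hat M)|+|\mathrm{Cov}\{\zeta^2,G(\hat M)\}|\le Cn^{-\tau}|G|_2. \tag{S10}
$$

Indeed, for $p=0,1$, Taylor expansion in $X_j$ gives
$$
\eta_j\mathbb E\{X_j(\zeta-\eta_jX_j)^pG(\hat M)\}
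=\sigma_j^2\eta_j\hat B_j^\top\mathbb E\{\zeta^p\nabla G(\hat M)\}
+O\big\{(|\eta_j|\|\hat B_j\|^2+\eta_j^2\|\hat B_j\|)|G|_2\big\}.
$$
The main terms sum to zero over $j$, and the errors sum to $O(n^{-\tau}|G|_2)$. In addition,
$$
\mathbb E\{X_j^2G(\hat M)\}=\sigma_j^2\,\mathbb EG(\hat M)+O(n^{-\tau}|G|_2).
$$
Together these prove (S10).

Fix a cell and a polynomial $g$ of degree at most $k$, with supremum norm $|g|$ on the cell. Let $0\le\phi\le1$ be a smooth bump supported on the cell and equal to one on its central square of side $h/2$, with $|\phi|_2\le Ch^{-2}$.

By equivalence of norms and Markov's polynomial inequality, $g$ has absolute value at least $c'|g|$ on some square of side $c'h$ inside that central square. Hence (S8) gives
$$
\mathbb E(\phi g^2)(\hat M)\ge c'h^2|g|^2. \tag{S11}
$$
Apply (S10) with $G=\phi$ and $G=\phi g$. Since $n^{-\tau}=o(h^4)$,
$$
\mathbb E[\phi(\hat M)\{\zeta-g(\hat M)\}^2]\ge c'h^2(1+|g|^2)-Cn^{-\tau}h^{-2}(1+|g|)\ge c'h^2/2 .
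$$

Let $\tilde\zeta$ be the residual of $\zeta$ after projection onto $\mathcal G$ under $\mathbb E_*$. Summing over cells gives $\mathbb E_*\tilde\zeta^2\ge c'$. The vector $\Lambda=\mathbb E_*\{(Z-\bar z)\tilde\zeta\}$ satisfies $\eta^\top\Lambda=\mathbb E_*\tilde\zeta^2$. With (S3), this gives $c'\le\|\Lambda\|\le C$.

*Step 2: sample versions.* Fix $l\in\{3,4\}$. Let $\Psi$ be the basis of $\mathcal G$ made of monomials in the rescaled coordinates of each cell. Then $\|\Psi\|\le C$, and $\mathbb E_*\Psi\Psi^\top\succeq c'h^2I$ by (S11).

The sample Gram matrix differs from its mean by $O_p(n^{-1/2})=o_p(h^2)$ in Frobenius norm. So it obeys a lower bound of the same order, and the largest cell count is $O_p(nh^2)$. Since $\mathbb E_*\Psi\tilde\zeta=0$, we get $\|\Pi_l\tilde{\boldsymbol\zeta}\|^2=O_p(h^{-2})=o_p(n)$.

A second-moment bound in Frobenius norm, with $m^2/n\to0$, gives $\|\mathbf Z_l\|^2=O_p(n)$. Also $\|N_l^{-1}\mathbf Z_l^\top\tilde{\boldsymbol\zeta}-\Lambda\|^2=O_p(m/n)$. Therefore
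$$
N_l^{-1}\mathbf Z_l^\top(I-\Pi_l)\boldsymbol\zeta=\Lambda+o_p(1)
$$
in Euclidean norm.

Now $v$ equals $\|\pi\|\zeta$, plus an affine function of $\hat M$, plus a term of $L^2$ norm $o(\|\pi\|)$. By (7),
$$
\hat\pi_l=\|\pi\|\{\Lambda+o_p(1)\}+\nu_l,
$$
where the first term depends only on genotypes. Given the genotypes, $\nu_3$ and $\nu_4$ are independent and centered, with covariance norms $O_p(n^{-1})$.

Since $m=O(\mu_n^2)$, it follows that $\|\hat\pi_3\|=O_p(\|\pi\|)$ and
$$
\hat\pi_3^\top\hat\pi_4=\|\pi\|^2\{\|\Lambda\|^2+o_p(1)\}+O_p\big(\|\pi\|n^{-1/2}+\sqrt m/n\big).
$$
The last term is $o_p(\|\pi\|^2)$. Hence $\|\mathbf H\|=O_p(\mu_n)$, and with probability tending to one
$$
\mathbf H^\top\mathbf A_4=N_4\,\hat\pi_3^\top\hat\pi_4\ge c'\mu_n^2. \tag{S12}
$$

Equation (7) and a conditional variance bound also give $|\mathbf H^\top\mathbf A_4|=\|\mathbf H\|\,O_p(\mu_n)$. Thus $\mu_n/\|\mathbf H\|=O_p(1)$.

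The projection $\Pi_4$ acts separately on each cell. By the Cauchy–Schwarz inequality and (S3),
$$
\max_iH_i^2\le\max_{\text{cells}}\sum_{i\in\text{cell}}\{\hat\pi_3^\top(Z_i-\bar z)\}^2
=O_p\{(nh^2)^{1/2}(n\|\pi\|^4)^{1/2}\}=o_p(\|\mathbf H\|^2). \tag{S13}
$$

*Step 3: the limit law.* Let $e_i$ be $T_i^*-\beta_0A_i^*$ minus its conditional mean. The terms in $v$ cancel in (7), and $\mathbf H$ is orthogonal to $\mathcal G$. Therefore
$$
(\mathbf H^\top\mathbf A_4)(\hat\beta-\beta_0)=\sum_iH_ie_i+o_p(\|\mathbf H\|).
$$

Given $\mathcal I_3$ and the genotypes in $\mathcal I_4$, the $e_i$ are independent, centered and bounded, with variances bounded away from zero. By (S13) and Lindeberg's theorem,
$$
\sum_iH_ie_i\Big/\Big\{\sum_iH_i^2\,\mathrm{Var}(e_i\mid Z_i)\Big\}^{1/2}\xrightarrow{d}N(0,1).
$$
With (S12), this gives $\hat\beta-\beta_0=O_p(\mu_n^{-1})$.

Proposition 3 now implies $\max_i|T_i^*-\hat\beta A_i^*-e_i|=o_p(1)$. Chebyshev's inequality and (S13) yield
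$$
\frac{\sum_iH_i^2(T_i^*-\hat\beta A_i^*)^2}{\sum_iH_i^2\,\mathrm{Var}(e_i\mid Z_i)}\xrightarrow{p}1.
$$
This proves the claims about $\widehat{\mathrm{se}}$ and the studentized estimator.

*Step 4: the rate cannot be improved.* In the normal case, $Y$ given $Z$ has covariance $\bar\Sigma+v(Z)bb^\top$, where $\bar\Sigma$ is the covariance of $f$. Replace $\beta_0$ by $\beta_0+\mu_n^{-1}$ and $\alpha$ by $\alpha-\gamma/\mu_n$, which leaves $B$ unchanged. Adjust the normal law of $(U,W)$ so that $f$ is unchanged. This is possible for large $n$ because that law is nonsingular.

The conditional covariance changes by $O(|v|/\mu_n)$. As in (S4), the Kullback–Leibler divergence between the two selected samples is $O(n\,\mathbb Ev^2/\mu_n^2)=O(1)$. No test can then separate the two sequences with vanishing errors. An estimator with error $o_p(\mu_n^{-1})$ under both would provide such a test. ∎
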